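# Minimax estimation of large time-varying covariance matrices under endogenous random scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Dendramis, Giraitis and Kapetanios (2021) studied covariance estimation from $T$ observations of a $p$-dimensional series $y_t=H_tx_t$. The process $x_t$ is geometrically strongly mixing, with $\theta>4$ moments and a smoothly varying $s$-sparse covariance matrix. The scaling matrix $H_t$ is sparse and persistent, has tail parameter $\alpha$, and may depend on $(x_t)$ in any way. We find the minimax spectral norm rate in this model. If $\log p=o(T^{1/3})$, $s\le p^{1-\varepsilon}$, and $H_t$ is allowed at least two non-zero entries per row and column, the rate is
$$
s(\log p)^{2/\alpha}\min\Big\{1,\ \Big(\frac{\log p}{T}\Big)^{1/4}+\frac{(p/s)^{1/\theta}}{\sqrt T}\Big\}.
$$
The first term improves the known rate by a factor $(\log p)^{1/4}$. It is attained for $p/s$ up to order $(T\log p)^{\theta/4}$, whereas the known rate needs $p$ to grow more slowly than $T^{(\theta-4)/16}$. The second term is the cost of dependence between $H_t$ and $x_t$, and it vanishes when the two processes are independent. For $2<\theta\le4$, polynomial dimension and at least four allowed entries per row and column, we find the rate up to logarithmic factors.

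**Keywords:** large covariance matrix, random scaling, heavy tails, median of means, minimax rate, moment inequalities.

**JEL classification:** C13; C14; C32.

## 1 Introduction

This paper asks how accurately a large covariance matrix can be estimated when it changes randomly over time and the data are dependent and heavy-tailed.

For independent light-tailed observations, thresholding was analysed by Bickel and Levina (2008) and shown to be minimax optimal by Cai and Zhou (2012). Chen, Xu and Wu (2013) treated time series whose covariance changes deterministically. Tao, Wang and Zhou (2013) obtained optimal rates for sparse integrated volatility matrices.

Heavy tails can be handled by replacing the sample covariance with a robust estimate. See Avella-Medina, Battey, Fan and Li (2018) for independent data, and Xu, Guerrier, Li and Ke (2026) for time-averaged autocovariances of non-stationary series. In that literature, a few moments allow the dimension to grow almost exponentially with the sample size.

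The closest work to ours is Dendramis, Giraitis and Kapetanios (2021), henceforth DGK. In their model $y_t=H_tx_t$, only $x_t$ is mixing, and its dependence with the scaling $H_t$ is unrestricted. The observed series need not be weakly dependent, so the robust results just mentioned do not apply. For a thresholded kernel estimate of $\Sigma_t=H_t\operatorname{var}(x_t)H_t'$, the best rate in Theorem 4 of DGK is
$$
s(\log p)^{2/\alpha+1/2}\,T^{-1/4}. \tag{1}
$$
With $\theta>4$ moments, this requires $p=O(T^\gamma)$ for some $\gamma<(\theta-4)/16$. At any bandwidth, that theorem requires $\gamma<(\theta-4)/8$.

Using a different estimator, we lower the power of $\log p$ in (1) by $1/4$, widen the range of dimensions, and prove that both gains are the best possible. For example, with eight moments the rate $T^{-1/4}$ holds, up to logarithms, for $p$ as large as $T^2$. The bound (1) stops short of $p=T^{1/4}$.

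We also find that robust estimation cannot remove the polynomial restriction on $p$. Among $p$ heavy-tailed coordinates, one may have size $p^{1/\theta}$ at every date. A persistent scaling can put a weight of order $T^{-1/2}$ on that coordinate for a single period. This moves an observation by $p^{1/\theta}T^{-1/2}$ in any chosen direction. The main technical task is to prove that, when $\theta>4$, no other behaviour of the scaling costs more. The tool is a moment inequality for mixing vectors whose constants do not depend on the dimension.

Section 2 states the main results, and Section 3 discusses tuning. Section 4 presents the moment inequalities, and Section 5 concludes. The proofs are in the Supplement that follows the references.

## 2 Robust thresholding estimation

We observe $y_k=H_kx_k\in\mathbb R^p$ for $k=1,\dots,T$. At a given date $t\in[c_0T,T]$ we wish to estimate the random matrix
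$$
\Sigma_t=(\sigma_{ij})=H_t\Sigma_t^{(x)}H_t',\qquad \Sigma_t^{(x)}=\operatorname{var}(x_t).
$$

We write $\|A\|$ for the spectral norm, $|A|_\infty$ for the largest absolute entry, $|v|_r$ for the $\ell_r$ norm and $\|X\|_r$ for the $L^r$ norm. Let $\|X\|_{\psi_\alpha}=\inf\{c>0:E\exp(|X/c|^\alpha)\le2\}$, read as $\|X\|_\infty$ when $\alpha=\infty$.

**Assumption M.** The process $(x_k)$ has strong mixing coefficients $\mathfrak a(k)\le K\phi^k$. Each row of $\Sigma_k^{(x)}$ has at most $s\le p$ non-zero entries. For all $u,k,l$,
$$
\|x_{uk}\|_\theta\le K,\qquad |Ex_k-Ex_l|_\infty+|\Sigma_k^{(x)}-\Sigma_l^{(x)}|_\infty\le K\frac{|k-l|}{k\vee l}.
$$

**Assumption H.** Each row and each column of $H_k=(h_{iu,k})$ has at most $n_H$ non-zero entries. For all $i,u,k,l$,
$$
\|h_{iu,k}\|_{\psi_\alpha}\le K,\qquad \|h_{iu,k}-h_{iu,l}\|_{\psi_\alpha}\le K\Big(\frac{|k-l|}{k\vee l}\Big)^{1/2}.
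$$

Let $\mathcal P$ be the class of all joint laws of $(H_k,x_k)_{k\le T}$ that satisfy both assumptions. For $\theta>4$ this is the model of Theorem 4 of DGK. They state sparsity by rows. We include the columns, so that each row of $\Sigma_t$ has at most $n_H^2s$ non-zero entries. Remark 1 covers the other reading.

The quantities $K>0$, $\phi,c_0\in(0,1)$, $\alpha\in(0,\infty]$, $\theta>2$ and $n_H$ are fixed. Constants $c,C$ may depend on them, but not on $T,p,s,t$ or the law. We let $T,p\to\infty$, and all $O_P$ bounds are uniform over $\mathcal P$. Put
$$
L=\log p,\qquad d=p/s,\qquad \rho=(L/T)^{1/4}+d^{1/\theta}T^{-1/2}.
$$

**The estimator.** Divide the window $W=\{t-N+1,\dots,t\}$ into $B$ consecutive blocks of length $b$. Here $N=Bb$, both $B$ and $b$ are powers of two, and $B\ge4L$. For a block $I$ with sample mean $\bar y_I$, let
$$
S_I(y)=b^{-1}\sum_{k\in I}(y_k-\bar y_I)(y_k-\bar y_I)'.
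$$
Define $\widehat\Sigma_t=(\widehat\sigma_{ij})$ as the entrywise lower median of these $B$ matrices. The median of means goes back to Nemirovsky and Yudin (1983), and Avella-Medina et al. (2018) combine it with thresholding. Lerasle and Oliveira (2011) and Lovas and Tukora (2026) study it under mixing.

We regularize in one of two ways:
$$
T_\lambda(\widehat\Sigma_t)=\big(\widehat\sigma_{ij}1\{|\widehat\sigma_{ij}|>\lambda\}\big),\qquad
R_{\bar s}(\widehat\Sigma_t)=\big(\widehat\sigma_{ij}1\{|\widehat\sigma_{ij}|>\lambda_i\vee\lambda_j\}\big).
$$
In the second rule, $\lambda_i$ is the $2\bar s$-th largest absolute entry in row $i$, or zero if $2\bar s>p$. The integer $\bar s$ satisfies $n_H^2s\le\bar s=O(s)$.

**Estimation with more than four moments.**

**Theorem 1.** *Let Assumptions M and H hold with $\theta>4$. Suppose that $L=o(T^{1/3})$ and $N\asymp\sqrt{TL}$.*

*(i) If $d\le T^{\theta/2}$ and $b\asymp\rho^{-2}$, then*
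$$
\|R_{\bar s}(\widehat\Sigma_t)-\Sigma_t\|=O_P(sL^{2/\alpha}\rho). \tag{2}
$$

*(ii) If $p=o((T\log T)^{\theta/4})$ and $b\asymp\sqrt{T/L}$, then for every sufficiently large constant $\kappa$,*
$$
\|T_\lambda(\widehat\Sigma_t)-\Sigma_t\|=O_P(s\lambda),\qquad \lambda=\kappa L^{2/\alpha+1/4}T^{-1/4}. \tag{3}
$$

*In either case, if the rate tends to zero and the smallest eigenvalue of $\Sigma_t$ is bounded away from zero, the inverse of the estimate converges to $\Sigma_t^{-1}$ at the same rate.*

When $d>T^{\theta/2}$, we use the zero matrix as the estimate. Its error is $O_P(sL^{2/\alpha})$.

**Remark 1.** Part (ii) remains true if only the rows of $H_k$ are sparse, provided $\Sigma_t$ has $O(s)$ non-zero entries per row. It also covers the thin-tailed case of Theorem 4 of DGK. There $p$ is polynomial in $T$ and all moments are bounded, so $\theta$ can be taken as large as needed.

**Theorem 2.** *Let $\theta>4$, $n_H\ge2$ and $s\le p^{1-\varepsilon}$ for a fixed $\varepsilon>0$. There is $c>0$ such that, for all large $T$ and $p$,*
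$$
\inf_{\widetilde\Sigma}\sup_{P\in\mathcal P}P\Big(\|\widetilde\Sigma-\Sigma_t\|\ge c\,sL^{2/\alpha}(\rho\wedge1)\Big)\ge\frac14, \tag{4}
$$
*where the infimum is over all estimators based on $y_1,\dots,y_T$.*

Under their joint conditions, Theorems 1 and 2 give the minimax rate, including its logarithmic factors. The rate has order $sL^{2/\alpha}(L/T)^{1/4}$ exactly when $p/s=O((TL)^{\theta/4})$. For bounded $s$ and $\alpha=\infty$, a uniformly consistent estimator exists exactly when $p=o(T^{\theta/2})$.

The power $T^{-1/4}$ is familiar from rolling estimation of a diffusive volatility; see Foster and Nelson (1996). The second term of $\rho$ comes from a failure of identification, as the next example shows.

**Example 1.** Label the coordinates $0,1,\dots,D$, with unit vectors $\iota_0,\dots,\iota_D$. Let $\xi_{uk}$ be random signs and let $U_k$ be uniform on $\{1,\dots,D\}$, all mutually independent. Set $x_{uk}=D^{1/\theta}\xi_{uk}$ if $u=U_k$, and $x_{uk}=\xi_{uk}$ otherwise. The vectors $x_k$ are i.i.d. with mean zero, diagonal covariance and $E|x_{uk}|^\theta\le2$.

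With $\delta=1\wedge D^{1/\theta}T^{-1/2}$, define
$$
H_k=\mathrm{Id}+\delta\,\iota_0\iota_0',\qquad
H_k^*=\mathrm{Id}+\delta D^{-1/\theta}\xi_{0k}\xi_{U_kk}\,\iota_0\iota_{U_k}'.
$$
Both have at most two non-zero entries per row and column. Their entries are bounded by $2$, and their increments by $2\sqrt{|k-l|/T}$. Moreover, $H_kx_k=H_k^*x_k$ for every $k$, so the two models produce the same data.

The $(0,0)$ entry of $\Sigma_t$ equals $(1+\delta)^2$ in the first model and is at most $1+\delta^2$ in the second. Hence, in one of the models, any given estimator errs by at least $\delta$ with probability at least $1/2$.

**Estimation with at most four moments.** The results of DGK do not cover $\theta\le4$. In this range put
$$
\rho_*=T^{-(\theta-2)/(3\theta-4)}+(d^{2/\theta}/T)^{1-2/\theta}.
$$

**Theorem 3.** *Let $2<\theta\le4$, $L=O(\log T)$ and $d\le T^{\theta/2}$.*

*(i) Under Assumptions M and H, with $b\asymp\rho_*^{-\theta/(\theta-2)}$ and $B\asymp\log^3T$,*
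$$
\|R_{\bar s}(\widehat\Sigma_t)-\Sigma_t\|=O_P(sL^{2/\alpha}\rho_*\log^6T).
$$

*(ii) If $n_H\ge4$ and $s\le p/2$, then (4) holds for large $T$ and $p$ with $\rho\wedge1$ replaced by $\rho_*/\log T$.*

**Estimation under restricted scaling.** In Example 1 the non-zero entries of $H_k^*$ change position, and they do so in response to $x_k$. Removing either feature removes the polynomial restriction on $p$.

**Theorem 4.** *Let Assumptions M and H hold with $\theta>4$. Let $L=o(T^{1/3})$, $N\asymp\sqrt{TL}$ and $b\asymp\sqrt{T/L}$. Then (3) holds for large $\kappa$, with no further condition on $p$, in each of the following cases.*

*(i) The processes $(H_k)$ and $(x_k)$ are independent.*

*(ii) For each $i$, row $i$ of $H_k$ is supported on a set of at most $n_H$ columns, which may be random but does not change over $k\in W$.*

*For $s\le p^{1-\varepsilon}$, the rate in (3) is minimax optimal in both subclasses.*

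## 3 Implementation of the estimator

A simple choice takes $B$ to be the smallest power of two that is at least $4L$, and $b$ the largest power of two that is at most $\sqrt{T/L}$. If $\theta>4$ and $d=O((TL)^{\theta/4})$, then $\rho^{-2}\asymp\sqrt{T/L}$, so this choice is covered by Theorem 1(i). That range includes every panel with $p=O(T)$. The estimate $R_{\bar s}(\widehat\Sigma_t)$ then needs the sparsity bound $\bar s$, but no knowledge of $\theta$, $\alpha$, $K$ or $\phi$.

For larger $d$, Theorem 1(i) keeps the window and shortens the blocks to $b\asymp T/d^{2/\theta}$. The rule $T_\lambda$ needs no sparsity bound, but its threshold depends on $\alpha$ and $\kappa$, as in DGK. Both estimates use only data up to date $t$.

## 4 Moment inequalities

### 4.1 Inequalities for mixing vectors

Powers and positive parts of vectors are taken coordinatewise, and $r'=r/(r-1)$.

**Lemma 1.** *Let $1<r<\infty$. Let $X,Y\in[0,\infty)^p$ be measurable with respect to two $\sigma$-fields with strong mixing coefficient $\mathfrak a$. If $|X|_r\le1$ and $|Y|_{r'}\le1$, then, with an absolute constant $C$,*
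$$
\Big|\sum_{u=1}^p\operatorname{cov}(X_u,Y_u)\Big|\le C\,\mathfrak a^{2/(r\vee r')}.
$$

The case $r=2$ is due to Dehling and Philipp (1982). We extend it by interpolation, a method applied to measures of dependence by Bradley and Bryc (1985).

**Lemma 2.** *Let $1\le r_0<r<\infty$. Suppose that $v_1,\dots,v_m\in[0,\infty)^p$ have mixing coefficients at most $K\phi^k$ and that $E|v_k|_r^r\le V^r$. Then*
$$
\Big\|\,\Big|\Big(\frac1m\sum_{k=1}^m(v_k-4Ev_k)\Big)_+\Big|_r\Big\|_{r_0}\le CV\Big(\frac{\log(em)}m\Big)^{1-1/r},
$$
*where $C$ depends only on $r_0,r,K,\phi$.*

This is an inequality of Rosenthal type; see Rio (2017) for scalar versions and Dedecker and Merlevède (2015) for moment bounds in Banach spaces. Subtracting a multiple of the mean removes the variance term. The logarithm involves $m$ and not $p$, which is what makes (2) sharp.

### 4.2 Inequalities with random scaling

From now on let
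$$
a=L^{1/\alpha},\qquad \vartheta=\theta\wedge4,\qquad q=\frac{\vartheta}{\vartheta-1},\qquad \beta=1-\frac2\vartheta=\frac2q-1.
$$
For a scalar sequence $f$ and a set of dates $I$, put $[f]_{I,r}=(|I|^{-1}\sum_{k\in I}|f_k|^r)^{1/r}$. Let $\Gamma=1$ if $\theta>4$, and $\Gamma=N^{1/2-\beta}\log^{3/2}(eN)$ otherwise.

**Lemma 3.** *Let Assumptions M and H hold, let $N=o(T)$, and set $e_k=(H_k-H_t)x_k$. For large $T$ and $p$ there is a random vector $w\in[0,\infty)^p$ with*
$$
E|w|_\theta\le Ca\,\Gamma p^{1/\theta}T^{-1/2} \tag{5}
$$
*such that, with probability at least $1-1/p$,*
$$
[e_i]_{W,q}\le Ca\sqrt{N/T}+w_i\qquad\text{for all }i. \tag{6}
$$

The last lemma is the counting step of a median of means argument, in a form suited to non-stationary mixing blocks.

**Lemma 4.** *Let Assumption M hold, $B\ge4L$ and $N/L^2\to\infty$. For each block $I$, let $X_I\ge0$ be a function of $(x_k)_{k\in I}$ with $EX_I\le\mu$. For each $\eta\in(0,1)$ there is $C$ such that, for large $T$ and $p$,*
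$$
P\big(\#\{I:X_I>C\mu\}>\eta B\big)\le Cp^{-3}.
$$

## 5 Conclusion

Under the conditions of Theorems 1 and 2, unrestricted dependence between a persistent scaling and a heavy-tailed mixing process adds the term $(p/s)^{1/\theta}T^{-1/2}$ to the nonparametric rate $(\log p/T)^{1/4}$. A thresholded median of block covariances attains the resulting rate whenever it is non-trivial.

Some questions remain open. For $\theta\le4$ our two bounds differ by a factor $\log^7T$. The results concern one date at a time. For $s>1$ the lower bounds use singular matrices $\Sigma^{(x)}_t$, as the model allows, so additional bounds on eigenvalues might improve the dependence on $s$.

# Supplement

Section A proves Lemmas 1–4 and Section B proves Theorems 1–4. Section C contains three auxiliary lemmas.

## A. Moment inequalities. Proofs

**Proof of Lemma 1.** We first recall the Euclidean case. Let $X,Y$ be real vectors in the Euclidean unit ball, taking values $X^i,Y^j$ on finite partitions $(A_i),(B_j)$. Put $c_{ij}=P(A_i\cap B_j)-P(A_i)P(B_j)$. Grothendieck's inequality, with its absolute constant $K_G$, gives
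$$
\Big|\sum_{i,j}c_{ij}\langle X^i,Y^j\rangle\Big|\le K_G\max_{\xi_i,\xi_j'=\pm1}\sum_{i,j}c_{ij}\xi_i\xi_j'\le4K_G\mathfrak a.
$$
By approximation, and by separating real and imaginary parts, $|\sum_u\operatorname{cov}(X_u,Y_u)|\le C\mathfrak a$ for all complex vectors in the Euclidean unit ball. Here the covariance is taken to be bilinear.

Now let $X,Y$ be as in the lemma. With the convention $0^z=0$, define
$$
F(z)=\sum_u\operatorname{cov}\big(X_u^{rz},Y_u^{r'(1-z)}\big),\qquad 0\le\operatorname{Re}z\le1.
$$
This function is continuous on the strip and analytic inside it. Hölder's inequality gives $|F|\le2$.

On the line $\operatorname{Re}z=1/2$, both vectors lie in the Euclidean unit ball, so $|F|\le C\mathfrak a$ there. The three lines theorem, applied to the half of the strip that contains $1/r$, yields $|F(1/r)|\le C\mathfrak a^{2/(r\vee r')}$. Finally, $F(1/r)=\sum_u\operatorname{cov}(X_u,Y_u)$. ∎

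**Proof of Lemma 2.** Take $V=1$ and $\tau=m^{r_0/(r-r_0)}$. Then
$$
\big\||v_k|_r1\{|v_k|_r>\tau\}\big\|_{r_0}\le\tau^{-(r-r_0)/r_0}=1/m.
$$
Replacing $v_k$ by $v_k1\{|v_k|_r\le\tau\}$ lowers its mean. It therefore decreases the left side of the lemma by at most $1/m$. So we may assume that $|v_k|_r\le\tau$.

Let $\mu_k=Ev_k$, so that $|\mu_k|_r\le1$. For an integer $g\ge1$, put
$$
Z_k=\sum_{l\le k}(v_l-4\mu_l),\qquad Y_k=(Z_k)_+^{r-1},\qquad G_k=\sum_{k-g<l\le k}(v_l+4\mu_l),
$$
where terms with $l\le0$ are zero. By convexity,
$$
|(Z_k)_+|_r^r-|(Z_{k-1})_+|_r^r\le r\langle Y_k,v_k-4\mu_k\rangle. \tag{A.1}
$$

Coordinatewise, $|Z_k-Z_{k-g}|\le G_k$. Since $(x+y)^{r-1}\le2x^{r-1}+Cy^{r-1}$ for $x,y\ge0$, we obtain
$$
\tfrac12Y_{k-g}-CG_k^{r-1}\le Y_k\le2Y_{k-g}+CG_k^{r-1}.
$$
Use the upper bound against $v_k$ and the lower bound against $\mu_k$. This gives
$$
\langle Y_k,v_k-4\mu_k\rangle\le2\langle Y_{k-g},v_k-\mu_k\rangle+C\langle G_k^{r-1},v_k+4\mu_k\rangle. \tag{A.2}
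$$

We have $\||G_k|_r\|_r\le5g$. By Hölder's inequality, the last term of (A.2) has expectation at most $Cg^{r-1}$.

Next, $|Y_{k-g}|_{r'}\le(m\tau)^{r-1}$. By Lemma 1, the first term on the right of (A.2) has expectation at most $C(m\tau)^r\phi^{2g/(r\vee r')}$. As $\tau$ is a fixed power of $m$, this is bounded once $g=\lceil C_1\log(em)\rceil$ with $C_1$ large.

Summing (A.1) over $k$ gives $E|(Z_m)_+|_r^r\le Cmg^{r-1}$. Divide by $m^r$ and take the $r$-th root. ∎

**Proof of Lemma 3.** We use the bound $\|X\|_L\le CL^{1/\alpha}\|X\|_{\psi_\alpha}$ and the identity $(p^2)^{1/L}=e^2$. All dates in $W$ eventually exceed $c_0T/2$. Hence, for $k,l\in W$,
$$
\big\||H_t|_\infty\big\|_L\le Ca,\qquad \big\||H_k-H_l|_\infty\big\|_L\le Ca\sqrt{|k-l|/T}. \tag{A.3}
$$
Markov's inequality also gives $P(|X|>e\|X\|_L)\le1/p$.

*Step 1: dyadic chaining.* For $m=1,2,4,\dots,N$, let $\mathcal D_m$ be the partition of $W$ into intervals of length $m$. For $m<N$ and $J\in\mathcal D_m$, let $J^*\in\mathcal D_{2m}$ contain $J$, and put
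$$
\Delta_J=H_{\max J}-H_{\max J^*},\qquad A_J=|\Delta_J|_\infty.
$$
By (A.3), $\|A_J\|_L\le Ca\sqrt{m/T}$. By telescoping, $H_k-H_t$ is the sum of the matrices $\Delta_J$ with $J\ni k$.

*Step 2: one interval.* Define $\zeta_J\in[0,\infty)^p$ by
$$
\zeta_{uJ}^q=\Big(\frac1m\sum_{k\in J}\big(|x_{uk}|^q-4E|x_{uk}|^q\big)\Big)_+.
$$
Then $[x_u]_{J,q}\le C+\zeta_{uJ}$. Since $q<2<\theta$, Lemma 2 applies with $v_{uk}=|x_{uk}|^q$, $r=\theta/q$, $r_0=2/q$ and $V=K^qp^{q/\theta}$. It gives
$$
\big\||\zeta_J|_\theta\big\|_2\le Cp^{1/\theta}\Big(\frac{\log(em)}m\Big)^{1/q-1/\theta}. \tag{A.4}
$$

Let $M_J$ be the zero–one matrix that marks the non-zero entries of $\Delta_J$. Its row and column sums are at most $2n_H$. Therefore, at every sample point,
$$
[(\Delta_Jx)_i]_{J,q}\le A_J\big(C+(M_J\zeta_J)_i\big),\qquad |M_J\zeta_J|_\theta\le2n_H|\zeta_J|_\theta. \tag{A.5}
$$

*Step 3: summation.* Write $\operatorname{av}_m$ for the average over $J\in\mathcal D_m$. Sums below run over dyadic $m<N$. Minkowski's inequality gives $[e_i]_{W,q}\le\bar w+w_i$, where
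$$
\bar w=C\sum_m(\operatorname{av}_mA_J^q)^{1/q},\qquad
w_i=\sum_m\big(\operatorname{av}_mA_J^q(M_J\zeta_J)_i^q\big)^{1/q}.
$$
For $L\ge q$ we have $\|\bar w\|_L\le Ca\sum_m\sqrt{m/T}\le Ca\sqrt{N/T}$. This proves (6).

The triangle inequality in $\ell_{\theta/q}$ and (A.5) give
$$
|w|_\theta\le C\sum_m\big(\operatorname{av}_mA_J^q|\zeta_J|_\theta^q\big)^{1/q}. \tag{A.6}
$$
For large $p$, $1/L+1/2\le1/q$. Hölder's inequality then yields $\|A_J|\zeta_J|_\theta\|_q\le\|A_J\|_L\,\||\zeta_J|_\theta\|_2$, whatever the dependence between $(H_k)$ and $(x_k)$. With (A.4),
$$
E|w|_\theta\le\frac{Cap^{1/\theta}}{\sqrt T}\sum_m\sqrt m\Big(\frac{\log(em)}m\Big)^{1/q-1/\theta}.
$$
If $\theta>4$, the exponent is $3/4-1/\theta>1/2$, so the sum is bounded. If $\theta\le4$, the exponent is $\beta\le1/2$, so the sum is at most $C\Gamma$. This proves (5).

If only the rows of $H_k$ are sparse, we still have $|M_J\zeta_J|_\infty\le2n_H|\zeta_J|_\theta$. Then (A.6) and (5) hold with $|w|_\infty$ in place of $|w|_\theta$. ∎

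**Proof of Lemma 4.** Call a block bad if $X_I>C\mu$. This has probability at most $1/C$.

Let $n$ be the power of two in $[L,2L)$. Split the blocks, by their index modulo $B/n\ge2$, into classes of $n$ blocks. Successive blocks of a class are at least $N/(4L)$ dates apart. By repeated use of the mixing bound, any $j$ given blocks of a class are all bad with probability at most $C^{-j}+jK\phi^{N/(4L)}$.

Call a class bad if it has at least $\eta n/2$ bad blocks. This has probability at most
$$
2^n\big(C^{-\eta n/2}+nK\phi^{N/(4L)}\big)\le2p^{-3},
$$
provided $C^{\eta/2}\ge2e^3$ and $N/L^2$ is large.

If more than $\eta B$ blocks are bad, then more than a fraction $\eta/2$ of the classes are bad. By Markov's inequality, this has probability at most $4p^{-3}/\eta$. ∎

## B. Proofs of Theorems 1–4

Let $\omega=b^{-1/2}$ if $\theta>4$, and $\omega=b^{-\beta}\log(eb)$ otherwise. In both cases $\omega b^\beta\ge1$.

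**Lemma B1.** *Let Assumptions M and H hold, with $B\ge4L$, $N=o(T)$ and $N/L^2\to\infty$. Let $w$ be as in Lemma 3, and put*
$$
\epsilon_i=a\sqrt{N/T}+w_i,\qquad f_i=a\sqrt\omega+b^{\beta/2}\epsilon_i.
$$
*With probability tending to one,*
$$
|\widehat\sigma_{ij}-\sigma_{ij}|\le Cf_if_j\qquad\text{for all }i,j. \tag{B.1}
$$
*Moreover,*
$$
\|R_{\bar s}(\widehat\Sigma_t)-\Sigma_t\|=O_P\Big(sa^2\Big\{\omega+b^\beta\,\frac{N+d^{2/\theta}\Gamma^2}T\Big\}\Big). \tag{B.2}
$$

**Proof.** Set $\eta=1/(18n_H^2)$. We claim that there is an event of probability $1-O(1/p)$ on which $|H_t|_\infty\le Ca$ and, for every $u,v,i$, each of the following bounds fails on at most $\eta B$ blocks:
$$
|(S_I(x)-\Sigma_t^{(x)})_{uv}|\le C(\omega+N/T),\qquad [x_u]_{I,\vartheta}\le C,\qquad [e_i]_{I,q}\le C\epsilon_i. \tag{B.3}
$$
The bound on $H_t$ follows from (A.3). The first two bounds in (B.3) follow from Lemma 4 and a union bound, using Lemma C1 and $E[x_u]_{I,\vartheta}\le K$. The third follows from (6), because $[e_i]_{W,q}^q$ is the average of $[e_i]_{I,q}^q$ over the blocks.

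Work on this event and fix $i,j$. Let $u$ and $v$ range over the supports of rows $i$ and $j$ of $H_t$. Discard each block on which one of the corresponding bounds in (B.3) fails. At most $(n_H^2+2n_H+2)\eta B\le B/3$ blocks are discarded. The supports may depend on $(x_k)$, since the event covers all $u,v$.

Write $y_k=z_k+e_k$ with $z_k=H_tx_k$. Then $S_I(z)=H_tS_I(x)H_t'$. On each remaining block,
$$
|S_I(z)_{ij}-\sigma_{ij}|\le Ca^2(\omega+N/T),\qquad [z_i]_{I,\vartheta}+[z_j]_{I,\vartheta}\le Ca.
$$
Bilinearity of the sample covariance and Hölder's inequality give
$$
|S_I(y)_{ij}-S_I(z)_{ij}|\le2[e_i]_{I,q}[z_j]_{I,\vartheta}+2[z_i]_{I,\vartheta}[e_j]_{I,q}+[e_i]_{I,2}[e_j]_{I,2}.
$$
Since $q<2$, we have $[e_i]_{I,2}\le b^{1/q-1/2}[e_i]_{I,q}=b^{\beta/2}[e_i]_{I,q}$. Also $a^2N/T\le a\epsilon_i$. Hence
$$
|S_I(y)_{ij}-\sigma_{ij}|\le C\{a^2\omega+a(\epsilon_i+\epsilon_j)+b^\beta\epsilon_i\epsilon_j\}\le Cf_if_j,
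$$
where the last step uses $\omega b^\beta\ge1$. This holds on more than half of the blocks, so it holds for the median. That proves (B.1).

For any index set $S$ with $|S|\le\bar s$, Hölder's inequality gives
$$
\sum_{i\in S}f_i^2\le C\bar sa^2(\omega+b^\beta N/T)+Cb^\beta\bar s^{1-2/\theta}|w|_\theta^2.
$$
Lemma C2 and (5) now yield (B.2). ∎

**Proof of Theorem 1.** The conditions on $L$ and $N$ imply $N=o(T)$ and $N/L^2\to\infty$. Here $\beta=1/2$ and $\Gamma=1$.

(i) We have $(N+d^{2/\theta})/T\asymp\rho^2$ and $b\asymp\rho^{-2}$. So the expression in braces in (B.2) is $O(\rho)$.

(ii) By treating $p\le T$ and $p>T$ separately, the condition on $p$ gives $p^{2/\theta}=o(\sqrt{TL})$. By (5), $|w|_\infty=o_P(a\sqrt{N/T})$. Thus, for large $\kappa$, (B.1) implies $|\widehat\Sigma_t-\Sigma_t|_\infty\le\lambda$ with probability tending to one.

We finish as in Bickel and Levina (2008). On this event, every entry with $\sigma_{ij}=0$ is set to zero, and every other entry has error at most $2\lambda$. The error matrix is symmetric with absolute row sums $O(s\lambda)$, which proves (3). Only $|w|_\infty$ was used, so Remark 1 follows too.

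For the inverses, Weyl's inequality shows that the smallest eigenvalue of the estimate $A$ is bounded away from zero with probability tending to one. Then use $A^{-1}-\Sigma_t^{-1}=A^{-1}(\Sigma_t-A)\Sigma_t^{-1}$.

Finally, $\|\Sigma_t\|\le n_H^2|H_t|_\infty^2K^2s=O_P(sa^2)$, which is the bound stated for the zero estimate. ∎

**Proof of Theorem 2.** We construct basic models in dimension $n=\lfloor p/s\rfloor$, as defined before Lemma C3.

For an integer $1\le m\le T$, let
$$
\gamma_k=\sqrt{m/T}\,(1-|k-t|/m)_+. \tag{B.4}
$$
Then $0\le\gamma_k\le1$ and $|\gamma_k-\gamma_l|\le\sqrt{|k-l|/T}$. At most $2m$ of the $\gamma_k$ are non-zero.

Under $P_0$, let the $y_{uk}$ be independent and symmetric on $\{-1,0,1\}$, with $P(y_{uk}\ne0)=1/2$, and let $H_k=\mathrm{Id}$. For $1\le j\le n$, define $P_j$ by changing $P(y_{jk}\ne0)$ to $(1+\gamma_k)/2$ and $h_{jj,k}$ to $\sqrt{1+\gamma_k}$. In each model, $x_k=H_k^{-1}y_k$ is bounded and has covariance $\mathrm{Id}/2$. So these are basic models.

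The norm $\|\Sigma_t\|$ equals $1/2$ under $P_0$ and $(1+\sqrt{m/T})/2$ under each $P_j$.

Under $P_0$, the $n$ likelihood ratios of the data are independent with mean one. Each has second moment $\prod_k(1+\gamma_k^2)\le e^{2m^2/T}$. Their average therefore has variance at most $(e^{2m^2/T}-1)/n$. Choose
$$
m=T\wedge\big\lfloor\sqrt{T\log(1+n)/2}\big\rfloor.
$$
The variance is then at most one. So the law of the data under $P_0$ is within total variation $1/2$ of its average law under $P_1,\dots,P_n$. Since $\log(1+n)\ge\varepsilon L$, Lemma C3(i) gives the lower bound
$$
c\,sa^2\{(L/T)^{1/4}\wedge1\}. \tag{B.5}
$$

Example 1 with $D=n-1\asymp d$, together with Lemma C3(ii), gives the lower bound $c\,sa^2\{d^{1/\theta}T^{-1/2}\wedge1\}$. Taking the larger of the two bounds proves (4). ∎

**Proof of Theorem 3.** (i) Note that $\beta/(1+2\beta)=(\theta-2)/(3\theta-4)$. Hence
$$
b\asymp T^{1/(1+2\beta)}\wedge(T/d^{2/\theta}),\qquad b^{-\beta}\asymp\rho_*.
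$$
The conditions of Lemma B1 hold. The three terms in (B.2) satisfy
$$
\omega\le Cb^{-\beta}\log T,\qquad \frac{b^\beta N}T\le CBb^{-\beta},\qquad
\frac{b^\beta d^{2/\theta}\Gamma^2}T\le Cb^{\beta-1}(Bb)^{1-2\beta}\log^3T.
$$
Each is at most $Cb^{-\beta}\log^6T$.

(ii) We treat the two terms of $\rho_*$ separately, again in dimension $n=\lfloor p/s\rfloor\ge2$.

*First term.* We adapt the rare outlier construction of Devroye, Lerasle, Lugosi and Oliveira (2016). Only one coordinate is non-zero. Use (B.4) with $m=\lfloor T^{1/(1+2\beta)}\rfloor$, so that $\gamma_k\le m^{-\beta}$.

Under $P_0$, the $y_k$ are independent signs and $H_k=1$. Under $P_1$, each sign is independently multiplied by $(1+4m^{2/\theta})^{1/2}$ with probability
$$
\pi_k=\gamma_k/(4m^{2/\theta})\le1/(4m).
$$
Then $\operatorname{var}(y_k)=1+\gamma_k$ and $E|y_k|^\theta\le C$. Setting $H_k=\sqrt{1+\gamma_k}$ and $x_k=y_k/H_k$ gives a basic model.

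The total variation distance is at most $\sum_k\pi_k\le1/2$. The two values of $\|\Sigma_t\|$ differ by $\sqrt{m/T}\asymp T^{-\beta/(1+2\beta)}$. Lemma C3(i) applies.

*Second term.* We construct a scaling that hides a small excess of outliers. Use coordinates $0,\dots,D$ with $D=n-1$, and set
$$
m=\lceil T/D^{2/\theta}\rceil,\qquad \ell=\lceil\log_2(4T)\rceil,\qquad \pi_0=\frac1{4m},\qquad \pi_1=(1+1/\ell)\pi_0.
$$
Let $\xi_{uk}$ and $U_k$ be as in Example 1. Under $P_i$, each date is independently *active* with probability $\pi_i$. At an inactive date, $x_k=0$. At an active date,
$$
x_k=\pi_0^{-1/\theta}\big(\xi_{0k}\iota_0+D^{1/\theta}\xi_{U_kk}\iota_{U_k}\big).
$$
These vectors are i.i.d. with mean zero, diagonal covariance and $E|x_{uk}|^\theta\le2$. Under $P_0$, take $H_k=\iota_0\iota_0'$.

To define $H_k$ under $P_1$, divide the dates into consecutive cells of length $m$, the last possibly shorter. For a cell of length $m'$, let $X_i\sim\mathrm{Bin}(m',\pi_i)$. For $0\le j<\ell$,
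$$
P(X_1\ge j+1)\le\binom{m'}{j+1}\pi_1^{j+1}\le\frac e4\binom{m'}j\pi_0^j\le P(X_0\ge j),
$$
because $(1-\pi_0)^{m'}\ge3/4$. Under the quantile coupling we therefore have $X_0\le X_1$ always, and $X_1\le X_0+1$ whenever $X_1\le\ell$. Also $P(X_1>\ell)\le(m\pi_1)^\ell\le1/(4T)$.

Independently in each cell, let $X_1$ be the number of active dates and draw $X_0$ from this coupling. Mark a uniformly chosen set of $X_1-X_0$ active dates. The unmarked active dates then form a Bernoulli$(\pi_0)$ set. So the series $y^*$, obtained from $(x_{0k}\iota_0)$ by setting the marked dates to zero, has the law of the data under $P_0$.

Let $G$ be the event that each cell has at most one marked date, and that no two active dates less than $m$ apart share the same label $U_k$. Then
$$
P_1(G^c)\le\frac14+\frac{Tm\pi_1^2}D\le\frac14+\frac T{4mD}\le\frac12.
$$
Off $G$, take $H_l=\iota_0\iota_0'$. On $G$, take
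$$
H_l=\iota_0\iota_0'-D^{-1/\theta}\sum_{k\text{ marked}}(1-|l-k|/m)_+\,\xi_{0k}\xi_{U_kk}\,\iota_0\iota_{U_k}'.
$$
At most three summands are non-zero at any date. So each row and column has at most four non-zero entries, and they are bounded. Since $m\ge T/D^{2/\theta}$,
$$
|H_l-H_{l'}|_\infty\le6D^{-1/\theta}\sqrt{|l-l'|/m}\le6\sqrt{|l-l'|/T}.
$$
Thus $P_1$ is a basic model.

On $G$, the only summand that can act on an active $x_l$ is the one with $k=l$, and it cancels $x_{0l}$. Hence $y=y^*$ on $G$, and the two laws of the data are within total variation $1/2$.

Under $P_0$, $\|\Sigma_t\|=\pi_0^\beta$. Under $P_1$, the matrix $\Sigma_t^{(x)}$ is diagonal, so $\|\Sigma_t\|\ge(1+1/\ell)\pi_0^\beta$. The gap has order $(d^{2/\theta}/T)^\beta/\log T$. Lemma C3(i) completes the proof. ∎

**Proof of Theorem 4.** It suffices to prove (B.1) with $w=0$, since the proof of Theorem 1(ii) then applies. Put
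$$
A_k=|H_k-H_t|_\infty,\qquad \chi_{ik}=\sum_u|x_{uk}|\,1\{h_{iu,k}\ne h_{iu,t}\}.
$$
Then $|e_{ik}|\le A_k\chi_{ik}$, and so $[e_i]_{I,4/3}\le[A]_{I,2}[\chi_i]_{I,4}$.

By (A.3), $[A]_{W,2}\le Ca\sqrt{N/T}$ with probability at least $1-1/p$. On this event the same bound, with a larger constant, holds for $[A]_{I,2}$ on all but $\eta B$ blocks.

In case (i), condition on the whole process $(H_k)$. The conditional mean of $[\chi_i]_{I,4}$ is at most $2n_HK$. Lemma 4 and a union bound show that, with probability tending to one, each $i$ has $[\chi_i]_{I,4}\le C$ on all but $\eta B$ blocks. In case (ii), the second bound in (B.3) gives the same inequality on all but $n_H\eta B$ blocks.

Thus the third bound in (B.3) holds with $w_i=0$ outside these blocks. For a pair $i,j$, at most $(n_H^2+4n_H+1)\eta B\le B/3$ blocks are now discarded in total. The rest of the proof of (B.1) is unchanged.

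The models behind (B.5), after the transformation in Lemma C3, satisfy both (i) and (ii). This proves optimality. ∎

## C. Auxiliary results

**Lemma C1.** *Under Assumption M, with $N=o(T)$, every block $I$ and all $u,v$ satisfy*
$$
E|(S_I(x)-\Sigma_t^{(x)})_{uv}|\le C(\omega+N/T).
$$

**Proof.** We use the inequality of Davydov (1968): $|\operatorname{cov}(X,Y)|\le C\mathfrak a^{1-2/r}\|X\|_r\|Y\|_r$ for $2<r\le\infty$, where $\mathfrak a$ is the mixing coefficient between $X$ and $Y$.

Taking $r=\theta$ gives $\|\bar x_{uI}-Ex_{ut}\|_2\le C(b^{-1/2}+N/T)$. This controls the product of the two sample means, since $b^{-1/2}\le\omega$.

Let $\zeta_k=x_{uk}x_{vk}$. On $W$ we have $|E\zeta_k-E\zeta_t|\le CN/T$. It remains to bound the centred block average of $\zeta_k$ by $C\omega$ in $L^1$. For $\theta>4$, this follows from Davydov's inequality with $r=\theta/2$.

For $\theta\le4$, truncate $\zeta_k$ at $\tau=b^{2/\theta}$. The part above $\tau$ has $L^1$ norm at most $C\tau^{1-\theta/2}=Cb^{-\beta}$. The truncated variables have second moments at most $C\tau^2/b$. Their covariances at lag $j$ are therefore at most $C\tau^2(b^{-1}\wedge\phi^j)$ in absolute value. Their average has variance at most $C\tau^2b^{-2}\log(eb)\le C\omega^2$. ∎

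**Lemma C2.** *Let $\Sigma$ and $\widehat\Sigma$ be symmetric, and let $\Sigma$ have at most $\bar s$ non-zero entries per row. Suppose that $|\widehat\sigma_{ij}-\sigma_{ij}|\le f_if_j$ for all $i,j$, where $f_i\ge0$. Then*
$$
\|R_{\bar s}(\widehat\Sigma)-\Sigma\|\le12F,\qquad F=\max_{|S|\le\bar s}\sum_{i\in S}f_i^2.
$$

**Proof.** Put $f_*=\sqrt{F/\bar s}$. We first show that $\lambda_i\le f_if_*$. This is clear if $2\bar s>p$. Otherwise, at least $\bar s$ of the $2\bar s$ largest absolute entries in row $i$ of $\widehat\Sigma$ have $\sigma_{il}=0$. One of these has $f_l\le f_*$, and so $\lambda_i\le|\widehat\sigma_{il}|\le f_if_*$.

Let $g_i=f_i+f_*$ and $M=R_{\bar s}(\widehat\Sigma)-\Sigma$. Then
$$
|M_{ij}|\le f_if_j+(\lambda_i\vee\lambda_j)\le g_ig_j.
$$
The support $\mathcal S$ of $M$ is symmetric and has at most $3\bar s$ entries per row. For a unit vector $z$,
$$
|z'Mz|\le\sum_{(i,j)\in\mathcal S}|z_i|g_j\,|z_j|g_i\le\sum_{(i,j)\in\mathcal S}z_i^2g_j^2\le2(3F+3\bar sf_*^2)=12F.\qquad ∎
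$$

Call a model in dimension $n=\lfloor p/s\rfloor$ *basic* if it has the following two properties, with a fixed constant $C$.

- The $x_k$ are independent over time, with mean zero, a constant diagonal covariance matrix and $\|x_{uk}\|_\theta\le C$.
- Almost surely, $H_k$ has at most $n_H$ non-zero entries per row and column, $|H_k|_\infty\le C$, and $|H_k-H_l|_\infty\le C\sqrt{|k-l|/T}$.

**Lemma C3.** *Let $\Delta>0$, and suppose that one of the following holds.*

*(i) There are basic models $P_0,\dots,P_M$ and a number $\sigma$ such that $\|\Sigma_t\|\le\sigma$ under $P_0$ and $\|\Sigma_t\|\ge\sigma+\Delta$ under each other model. The law of the data under $P_0$ is within total variation $1/2$ of its average law under $P_1,\dots,P_M$.*

*(ii) Two basic models on one probability space produce the same data, and their matrices $\Sigma_t$ differ by at least $\Delta$ in spectral norm.*

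*Then, for large $p$, every estimator has error at least $c\,sa^2\Delta$ with probability at least $1/4$ under some law in $\mathcal P$.*

**Proof.** Let $\Pi$ be an independent uniform $p\times p$ permutation matrix. Transform each basic model by
$$
x_k\mapsto c_1\,x_k\otimes\mathbf 1_s,\qquad H_k\mapsto c_1a\,\Pi(H_k\otimes\mathrm{Id}_s),
$$
padding with zeros to dimension $p$. Assumption M holds if $c_1$ is small.

For Assumption H, let $X$ be a given entry of the new $H_k$, or of the new $(H_k-H_l)\sqrt{(k\vee l)/|k-l|}$. Then $|X|\le Cc_1a$, which suffices if $\alpha=\infty$. For finite $\alpha$, column sparsity and the random permutation give $P(X\ne0)\le2n_H/p$. Hence
$$
E\exp(|X/K|^\alpha)\le1+2n_H\,p^{(Cc_1/K)^\alpha-1}\le2
$$
for small $c_1$ and large $p$. So the transformed models lie in $\mathcal P$.

The new data and target are
$$
c_1^2a\,\Pi(y_k\otimes\mathbf 1_s)\qquad\text{and}\qquad c_1^4a^2\,\Pi(\Sigma_t\otimes\mathbf 1_s\mathbf 1_s')\Pi'.
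$$
Total variation distances do not increase. The norms of targets, and of their differences, are multiplied by $c_1^4sa^2$.

In case (i) we use Le Cam's testing argument (see Tsybakov, 2009, Chapter 2). Test $P_0$ against the mixture by comparing $\|\widetilde\Sigma\|$ with $c_1^4sa^2(\sigma+\Delta/2)$. The two error probabilities sum to at least $1/2$. Each testing error forces an estimation error of at least $c_1^4sa^2\Delta/2$.

In case (ii), use the same $\Pi$ in both models. By the triangle inequality, at every sample point the estimate is at distance at least $c_1^4sa^2\Delta/2$ from one of the two targets. ∎
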